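# From Collisions to Certificates: Stopping-Time Bounds for Reporting Databases in Which Every Subset Is a Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many people must report a harm before an auditor can name a group that is overrepresented among them? Dai, Gradu, Raji and Recht (2025) flag groups whose share of reports exceeds $\beta$ times their share of the population. When every subset of $n$ feature cells is a group and some group exceeds this benchmark by $\Delta$, their Z-test stops after $\widetilde O((n+\ln(1/\alpha))/\Delta^2)$ reports at level $\alpha$. We determine how far this can be improved in two regimes, for large $n$, $\alpha\le 0.1$ and the worst-case reference population. First, there are explicit thresholds $\Delta_k\sim 0.154\ldots/k$ such that, for $k\ge5$, $\beta\ge1+1/k$ and fixed $\Delta\in(\Delta_k,\Delta_{k-1})$, the optimal expected stopping time has order $n^{1-1/k}\ln^{1/k}(1/\alpha)+\ln(1/\alpha)$. Second, for fixed $\beta>1$ and $\alpha$, and gaps below a constant times $1/\ln n$, it has order $n/(\Delta^2\ln n)$. We also show that for fixed $\Delta\le0.01$, $\beta\ge1.2$ and $\alpha$, naming a group takes polynomially more reports than detecting that one exists.

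## 1 Introduction

Evidence that a system harms someone is hard to act on until it says whom. For this reason, the reporting framework of Dai et al. (2025) tests one hypothesis per group: a group is flagged when its share of reports provably exceeds $\beta$ times its share of the population. The margin $\beta>1$ allows for differences in how readily people report, and a Bonferroni correction protects all flags at once.

The correction adds a term proportional to $\ln|\mathcal G|$ to the stopping time, where $\mathcal G$ is the set of groups. For a short list of groups this costs little. However, Dai et al. also allow $\mathcal G=2^{\mathcal X}$, the natural choice for an auditor who does not want to guess in advance who is harmed. With $n=|\mathcal X|$ feature cells, their finite-sample tests then need $\Omega(n)$ reports on every input. They ask whether relationships among the hypotheses can be used to do better.

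We answer this question for $\mathcal G=2^{\mathcal X}$, with lower bounds against all valid procedures and algorithms that match them. Write $L=\ln(1/\alpha)$, with $\alpha\le0.1$. Take $\beta\ge1.2$, which covers every value in the experiments of Dai et al. For any fixed gap $\Delta<0.041$ outside a discrete set of thresholds, the sum $\ln|\mathcal G|+L$ can be replaced by
$$
(\ln|\mathcal G|)^{1-1/k}L^{1/k}+L,
$$
and in the worst case by nothing of smaller order. The integer $k\approx0.154/\Delta$ is given by an explicit formula that does not involve $\beta$. As the gap shrinks, the exponent climbs a staircase $4/5,5/6,6/7,\dots$. Once the gap is below a constant times $1/\ln n$, only a logarithmic saving remains.

Two further results show what determines this cost. If the auditor must certify that the flagged group has a gap of at least a small constant, the linear dependence on $\ln|\mathcal G|$ is optimal. If the auditor need only announce that some group is overrepresented, then $k$ of order $1/\sqrt\Delta$ suffices in place of $1/\Delta$.

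Section 3 states the results. Section 4 gives the lower bounds and Section 5 the algorithms. Omitted proofs are in Appendix A.

### 1.1 Related work

**Sequential auditing.** The closest work is Dai et al. (2025), whose model we adopt and whose betting test builds on Chugg et al. (2023). Bharti et al. (2026) improve on Bonferroni stopping times under dense alternatives, but they test a global null and do not name a group. Shi et al. (2026) test trade-off functions by scanning a class of witness sets. Their sample size is proportional to the VC dimension of the class, which here is $n$, and they prove impossibility when it is infinite. Reeve et al. (2023) give minimax results for subgroup selection under smoothness, requiring every point of the selected set to exceed the threshold. Our hypotheses concern only the group total.

**Testing and estimation on large alphabets.** At $\beta=1$, detection is identity testing, whose complexity at a fixed distance is $\sqrt{nL}+L$ (Paninski, 2008; Diakonikolas et al., 2018). The largest gap is a hockey-stick divergence. Logarithmic savings in estimating it, and the related $\ell_1$ distance, are due to Valiant and Valiant (2011), Jiao et al. (2018) and Liu and Oh (2019). Our rate for vanishing gaps has the same form. However, an estimate of the divergence does not name a group, and an auditor need not produce an estimate.

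**Collisions and polynomials.** The scale $n^{1-1/k}$, at which $k$-way collisions appear, is familiar from support-size lower bounds (Raskhodnikova et al., 2009) and Rényi entropy estimation (Acharya et al., 2017; Adibi and Krysta, 2026). Estimating the mass of the symbols seen $k$ times goes back to Good (1953). We borrow the use of moment inequalities between frequency counts from Harris (1959) and Chao (1984), tangent polynomials from the classical moment problem (Karlin and Studden, 1966), and Chebyshev-based statistics from Wu and Yang (2019). To our knowledge, the thresholds, the matching bounds for flagging, and the separation from detection are new.

## 2 Model, Notation, and Preliminaries

**Groups and reports.** The feature space is $\mathcal X=[n]$, and we call its elements *cells*. Every subset of $\mathcal X$ is a group. The reference distribution $\mu^0$ is known and has full support. Reports are i.i.d. from an unknown distribution $\mu$. For $\beta>1$, define
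$$
q_x=\beta\mu_x^0,\qquad g_x=\mu_x-q_x,\qquad g(G)=\sum_{x\in G}g_x .
$$
We call $g(G)$ the *gap* of $G$. The largest gap is $\Delta_{\max}(\mu)=\sum_x(g_x)_+$. Throughout, $0<\alpha\le0.1$, $L=\ln(1/\alpha)$ and $0<\Delta<1$.

**Auditors.** An *auditor* is a possibly randomized stopping time $T\ge1$, together with a nonempty group $\widehat G$ that it flags on stopping.

**Definition 2.1 (Validity).** For $\gamma\ge0$, an auditor is *$(\alpha,\gamma)$-valid* if $\Pr_\mu[T<\infty,\ g(\widehat G)<\gamma]\le\alpha$ for every $\mu$.

The case $\gamma=0$ is the guarantee of Dai et al., applied to the first flag. Positive $\gamma$ asks the auditor to certify a gap of that size. We study
$$
T^\star(n,\Delta,\alpha,\gamma)=\sup_{\mu^0}\ \inf_{(\alpha,\gamma)\text{-valid}}\ \sup_{\mu:\ \Delta_{\max}(\mu)\ge\Delta}\mathbb E_\mu[T].
$$

**The Bonferroni baseline.** The finite-sample Z-test of Dai et al. compares a count of at most $t$ with a threshold of at least $\frac12\sqrt{2t\ln|\mathcal G|}$. Their betting statistic gains at most $\ln2$ per report and must exceed $\ln|\mathcal G|$. Thus neither test can stop before $\Omega(n)$ reports.

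## 3 Characterizing the Number of Reports Needed to Flag a Group

### 3.1 Fixed gaps

**Definition 3.1 (Thresholds).** For $k\ge4$, let $a_k=1-1/k$ and $h_k=a_k^{k-1}/k=\max_{\rho\in[0,1]}\rho^{k-1}(1-\rho)$. Define $\Delta_k$ by
$$
\frac1{\Delta_k}=\min_{b>1}\left(\frac{b^k}{h_k}+\frac b{b-1}\right).
$$

The objective increases with $k$, so $\Delta_k$ is strictly decreasing. The objective is also strictly convex in $b$. Write its minimizer as $b_k=1+u_k/k$. The first-order condition gives
$$
u_k^2=(a_k/b_k)^{k-1},\qquad \Delta_k=\frac{u_k^2}{(k+u_k)(1+u_k)}. \tag{1}
$$
Hence $u_k<1$ and $u_k^2e^{u_k}\ge a_k^{k-1}\ge1/e$, so that
$$
0.47<u_k<1. \tag{2}
$$
As $k\to\infty$, $u_k$ tends to the positive root of $u^2e^{u+1}=1$, and $k\Delta_k\to0.1544\ldots$.

**Theorem 3.2 (Fixed gaps).** *Fix $k\ge5$, $\beta\ge1+1/k$ and $\Delta\in(\Delta_k,\Delta_{k-1})$. There are $n_0$ and $\gamma_0>0$ such that, for all $n\ge n_0$, $\alpha\le0.1$ and $\gamma\in[0,\gamma_0]$,*
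$$
T^\star(n,\Delta,\alpha,\gamma)=\Theta\!\left(n^{1-1/k}(L+\gamma n)^{1/k}+L\right).
$$
*The numbers $n_0,\gamma_0$ and the implied constants depend only on $\beta$ and $\Delta$.*

For $\gamma=0$, fixed $\alpha$ and $\beta\ge1.2$, the first steps are as follows, with endpoints rounded.

| Gap $\Delta$ | 0.0326–0.0414 | 0.0269–0.0326 | 0.0229–0.0269 | 0.0200–0.0229 |
|---|---|---|---|---|
| Order of $T^\star$ | $n^{4/5}$ | $n^{5/6}$ | $n^{6/7}$ | $n^{7/8}$ |

As $\Delta\to0$, the exponent is $1-(6.476\ldots+o(1))\Delta$. For fixed $\gamma\in(0,\gamma_0]$, the theorem instead gives $\Theta(n+L)$, the order achieved by Bonferroni. The saving therefore depends on being allowed to flag a group whose own gap is small.

### 3.2 Vanishing gaps

The next result is uniform in $\Delta$.

**Theorem 3.3 (Vanishing gaps).** *Fix $\beta>1$. There are $n_0$ and $c>0$ such that, for all $n\ge n_0$, $\alpha\le0.1$ and $\Delta\le c/\ln(2+n/L)$,*
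$$
T^\star(n,\Delta,\alpha,0)=\Theta\!\left(\frac{n+L}{\Delta^2\ln(2+n/L)}\right).
$$
*All constants depend only on $\beta$.*

In this range, the quantity $(\ln|\mathcal G|+L)/\Delta^2$ can be reduced by a factor of order $\ln(2+n/L)$ and no more.

### 3.3 Alarms that do not name a group

An *alarm* at level $\alpha$ is a stopping time with $\Pr_\mu[T<\infty]\le\alpha$ whenever $\Delta_{\max}(\mu)=0$.

**Theorem 3.4 (Alarms).** *Fix $k\ge2$ and $\Delta>1/(2(k-1)^2)$. For every $\mu^0$ and $\beta>1$, there is a level-$\alpha$ alarm with $\mathbb E_\mu[T]=O(n^{1-1/k}L^{1/k}+L)$ whenever $\Delta_{\max}(\mu)\ge\Delta$. The constant depends only on $k$ and $\Delta$.*

For example, fix $\alpha$ and take $\Delta=0.01$ and $\beta\ge1.2$. An alarm needs $O(n^{8/9})$ reports. Since $\Delta_{16}<0.01<\Delta_{15}$, a flag needs $\Theta(n^{15/16})$.

For $\beta\ge1.2$, a polynomial separation holds at every fixed $\Delta\le0.01$. The least $k$ allowed by Theorem 3.4 is then at least $9$, and (1) and (2) give
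$$
\Delta\le\frac1{2(k-2)^2}<\frac{0.15}{k+1}<\Delta_k .
$$
Theorem 4.2 below therefore shows that flagging needs $\Omega(n^{1-1/(k+1)})$ reports.

## 4 Bounding the Stopping Time of Every Valid Auditor

In this section $\mu^0$ is uniform. A reduction from testing the global null cannot give the right exponent for small gaps, because it would apply to alarms too. We instead use one prior under which an overrepresented group almost certainly exists, and show that any particular group remains too likely to be null.

**The prior.** Choose $0<a<1<b\le2$ with
$$
o:=\frac{1-a}{b-1}\le3 .
$$
Also choose $0<\zeta<w<1$ and an integer $n'<n$. Each of $n'$ *active* cells independently receives the rate $r_x=b$ with probability $w$, and $r_x=a$ otherwise. Write $\bar r=wb+(1-w)a$. The remaining cells share a deterministic rate $r_0$, chosen so that $Z=\sum_xr_x$ has mean $n/\beta+\zeta n'(b-a)$. Set $\mu_x=r_x/Z$.

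Let $\mathcal E$ be the event that the number of cells with rate $b$ differs from $wn'$ by less than $\zeta n'$. Hoeffding's inequality gives $\Pr[\mathcal E^c]\le2e^{-2\zeta^2n'}$. On $\mathcal E$ we have $n/\beta<Z<n/\beta+2\zeta n'(b-a)$. Considering the group of cells with rate $b$, we get
$$
\Delta_{\max}(\mu)\ge(w-\zeta)\,n'\left(\frac b{n/\beta+2\zeta n'(b-a)}-\frac\beta n\right)\quad\text{on }\mathcal E. \tag{3}
$$
Call the prior *admissible* if $r_0\in(0,1]$, the right side of (3) is at least $\Delta$, and $\Pr[\mathcal E^c]\le\alpha/10$.

**Conspicuous cells.** Let each cell emit reports as an independent Poisson process of rate $r_x$. Given the rates, the successive labels are i.i.d. from $\mu$. Fix a horizon $\lambda>0$, and let $N_x$ be the count of cell $x$ by that time. For an active cell, the posterior odds of rate $b$ against rate $a$ are
$$
O_x=\frac w{1-w}\,(b/a)^{N_x}e^{-\lambda(b-a)} .
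$$
Call an active cell *conspicuous* if $O_x>o$, which means that its posterior mean rate exceeds $1$. Let $J$ be the number of conspicuous cells, and let $\Lambda$ be the sum of $\ln(1+O_x)$ over them.

**Lemma 4.1.** *Suppose the prior is admissible and that either (i) $\mathbb E\Lambda\le L/100$, or (ii) $\gamma>0$ and $\mathbb EJ\le\gamma n/(10\beta)$. Then every $(\alpha,\gamma)$-valid auditor has $\mathbb E_\mu[T]\ge\lambda n/(40\beta)$ for some $\mu$ with $\Delta_{\max}(\mu)\ge\Delta$.*

*Proof.* Greenberg and Mohri (2014) prove that $\Pr[\mathrm{Bin}(s,y)\ge sy]>1/4$ whenever $y>1/s$. It follows that this probability is at least $1/4$ for all $s\ge0$ when $y\ge1/4$. Indeed, if $0<sy\le1$, then one success is enough.

Let $M=\sum_xN_x$. Condition on the processes up to time $\lambda$ and on the auditor's random seed. This determines whether $T\le M$ and, if so, determines $\widehat G$. The rates remain independent, with odds $O_x$.

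An active cell that is not conspicuous has rate $a$ with conditional probability at least $y=1/(1+o)\ge1/4$. Moreover $ya+(1-y)b=1$, and inactive cells have rate at most $1$. On $\{T\le M\}$, the binomial bound therefore gives conditional probability at least $1/4$ to the event
$$
\sum_{x\in\widehat G\text{ not conspicuous}}(r_x-1)\le0. \tag{4}
$$
On $\mathcal E$ we also have $g(\widehat G)<\frac\beta n\sum_{x\in\widehat G}(r_x-1)$, because $Z>n/\beta$ and all rates are positive.

In case (i), all conspicuous cells have rate $a$ with conditional probability $e^{-\Lambda}$, independently of (4). If this event, (4) and $\mathcal E$ all occur, then $g(\widehat G)<0$. By Markov's inequality, $\Lambda\le L/10$ with probability at least $0.9$. Validity thus implies
$$
\big(\Pr[T\le M]-0.1\big)\,\frac{\alpha^{0.1}}4\le\alpha+\frac\alpha{10}. \tag{5}
$$
In case (ii), $J\le\gamma n/\beta$ with probability at least $0.9$. Together with (4), $\mathcal E$ and $b\le2$, this gives $g(\widehat G)<\gamma$. So (5) holds in this case too.

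Since $\alpha\le0.1$, (5) yields $\Pr[T\le M]\le0.1+4.4\alpha^{0.9}<0.66$. If $\lambda n/\beta<40$, the lemma follows from $T\ge1$. Otherwise, for rates in $\mathcal E$, $M$ is Poisson with mean above $\lambda n/\beta\ge40$. By Chebyshev's inequality, $M<\lambda n/(2\beta)$ then has probability at most $0.1$. Hence
$$
\Pr[\mathcal E,\ T>\lambda n/(2\beta)]\ge1-0.66-0.01-0.1=0.23 .
$$
Averaging over the rates in $\mathcal E$ proves the claim. ∎

For fixed gaps, we choose the prior so that a cell needs $k$ reports to become conspicuous. This is possible for any gap below $\Delta_{k-1}$. For vanishing gaps, we take both rates within $O(\Delta)$ of $1$.

**Theorem 4.2 (Lower bound, fixed gaps).** *Fix $k\ge5$, $\beta\ge1+1/k$ and $\Delta<\Delta_{k-1}$. For large $n$, uniformly over $\alpha\le0.1$ and $\gamma\in[0,1]$, we have $T^\star=\Omega(n^{1-1/k}(L+\gamma n)^{1/k}+L)$.*

**Theorem 4.3 (Lower bound, vanishing gaps).** *Under the hypotheses of Theorem 3.3, $T^\star(n,\Delta,\alpha,0)=\Omega\big((n+L)/(\Delta^2\ln(2+n/L))\big)$.*

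## 5 Flagging Groups without a Union Bound over Subsets

The algorithms in this section work for every $\mu^0$ and every $\beta>1$. They share three standard components.

**Rounds.** A *round at level $\alpha$* draws fresh reports and either flags a group or abstains. We require that it flag a group of gap below $\gamma$ with probability at most $\alpha$. We also require that it flag some group with probability at least $1/2$ when $\Delta_{\max}\ge\Delta$.

Running rounds at levels $\alpha2^{-i}$, $i\ge1$, until the first flag gives an $(\alpha,\gamma)$-valid auditor. When $\Delta_{\max}\ge\Delta$, round $i$ is reached with probability at most $2^{1-i}$. Our bounds on the expected cost of a round grow by a factor $O(i)$ at level $\alpha2^{-i}$. So $\mathbb E[T]$ is at most a constant times the bound for one round at level $\alpha$.

**Confirming a candidate.** $\mathrm{Confirm}(G,d)$ draws $\lceil8d^{-2}\ln(2/\alpha)\rceil$ fresh reports and flags $G$ if its empirical gap is at least $d/2$. By Hoeffding's inequality, it flags with probability at most $\alpha/2$ if $g(G)\le d/4$. It flags with probability at least $0.95$ if $g(G)\ge d$.

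**Scanning small groups.** $\mathrm{Scan}(s,d)$ draws $M=\lceil16s/d^2\rceil$ reports. It selects the group of largest empirical gap among those with at most $s$ cells, and passes it to $\mathrm{Confirm}(\cdot,d)$.

The empirical distribution satisfies $\mathbb E\|\hat\mu-\mu\|_2^2\le1/M$. By the Markov and Cauchy–Schwarz inequalities, with probability at least $3/4$ all these groups have error at most $\sqrt{4s/M}\le d/2$. So if one of them has gap at least $2d$, the scan flags with probability at least $0.75\cdot0.95>1/2$.

### 5.1 Collision test

Our candidate group consists of cells that appear in each of $k$ batches of reports. At the optimal sample size it may contain only a few cells, too few to confirm on fresh data. The Good–Turing estimate of its mass would use $(k+1)$-way collisions, and there may be none. We therefore bound its gap using collisions of order at most $k$.

If a rarely reported cell has $\mu_x/q_x=\rho$, its expected contribution to the candidate's gap is roughly proportional to $\rho^k(\rho-1)$. Collisions of order at most $k$ let us estimate polynomials of degree $k$. The next lemma shows that lowering the degree in this way costs nothing in the threshold.

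**Lemma 5.1 (Polynomial certificate).** *Let $k\ge5$ and $\delta>\Delta_k$. There are a polynomial $P(\rho)=\sum_{i=1}^kp_i\rho^i$ and constants $\kappa,\eta>0$ and $R\ge1$ such that, for all $\rho\ge0$,*
$$
P(\rho)\le\rho^k(\min(\rho,R)-1)-\eta(\rho+\rho^k), \tag{6}
$$
$$
P(\rho)\ge\kappa\big[(\rho-1)_+-\delta\rho\big]+\eta(\rho+\rho^k). \tag{7}
$$

**Setting the parameters.** Given $\Delta>\Delta_k$, fix $\delta\in(\Delta_k,\Delta)$ and apply the lemma. Set
$$
\varepsilon=\frac{\Delta-\delta}5,\qquad A=R+\sum_i|p_i|,\qquad \theta=\min\Big(\frac1A,\frac\eta{A^2}\Big),\qquad m=\big\lceil Cn^{1-1/k}(L+\gamma n)^{1/k}\big\rceil,
$$
where $C$ is a large constant.

To handle unequal cells, let $v_j=(\varepsilon/n)(1+\varepsilon)^j$ for $j\ge0$. Put $x$ in class $\mathcal C_j$ if $j$ is the least index with $v_j\ge q_x$. Then
$$
q_x\le v_j\le(1+\varepsilon)q_x+\varepsilon/n\qquad(x\in\mathcal C_j). \tag{8}
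$$
Let $\lambda_j=mv_j$, and call class $j$ *usable* if $\lambda_j\le1$.

> **Algorithm 1: One round of the collision test**
>
> 1. Run $\mathrm{Scan}(m/\varepsilon,\varepsilon/2)$, and stop if it flags a group.
> 2. Draw $k$ batches of reports with independent $\mathrm{Poisson}(m)$ sizes.
> 3. For each usable $j$ and each $1\le i\le k$, let $G_{j,i}$ be the set of cells in $\mathcal C_j$ that appear in all of the first $i$ batches. Compute $S_j=\sum_{i=1}^kp_i\lambda_j^{k-i}|G_{j,i}|$.
> 4. If some usable $j$ has $G_{j,k}\ne\emptyset$ and $S_j\ge\gamma/v_j+(L+j+2)/\theta$, flag one such $G_{j,k}$. Otherwise abstain.

**Theoretical guarantees.** The first guarantee holds under every reporting distribution.

**Theorem 5.2 (Validity).** *Let $k\ge5$, $\Delta>\Delta_k$ and $\gamma\le\varepsilon/8$. For every $\mu$, Algorithm 1 flags a group of gap at most $\gamma$ with probability at most $\alpha$.*

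**Theorem 5.3 (Power).** *In the same setting, if $C$ is large enough and $\Delta_{\max}(\mu)\ge\Delta$, Algorithm 1 flags a group with probability at least $1/2$. It uses $O(m+L)$ reports in expectation. The constants depend only on $k$ and $\Delta$.*

Together with Theorem 4.2, these prove Theorem 3.2. For $\gamma=0$, the auditor need not know $\Delta$. It can run the auditors for all $k\ge5$ and all rational $\Delta>\Delta_k$ in parallel, the $i$th at level $\alpha2^{-i}$. For each fixed gap, this changes only the constant.

### 5.2 Randomized selection test

For vanishing gaps, we can select a group large enough to confirm on fresh reports. Let
$$
\tau=\tfrac13\ln(2+n/L),\qquad \pi=e^{-\tau},\qquad m=\frac{32^2\beta n}{\tau\Delta^2},\qquad t_x=\sqrt{\frac\tau{mq_x}},\qquad d=\frac{\pi\Delta}{200}.
$$
These parameters stay fixed across rounds.

> **Algorithm 2: One round of the randomized selection test**
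>
> 1. Run $\mathrm{Scan}(1,d)$, and stop if it flags a group.
> 2. Draw $\mathrm{Poisson}(m)$ reports, with counts $N_x$. Set $E_x=(1+t_x)^{N_x}e^{-t_xmq_x}$.
> 3. Form $G$ by including each $x$ independently with probability $\min(1,\pi E_x)$.
> 4. Run $\mathrm{Confirm}(G,d)$.

**Theorem 5.4 (Validity and power).** *For every $\Delta\in(0,1)$, Algorithm 2 is a round at level $\alpha$ for $\gamma=0$. Its expected number of reports is $O\big((\beta n+L)/(\Delta^2\ln(2+n/L))\big)$, with an absolute constant.*

Together with Theorem 4.3, this proves Theorem 3.3.

## 6 Discussion

When every subset is a group, the Bonferroni term can be improved, and our bounds give the exact order of the improvement in two regimes. The saving is polynomial for fixed gaps and logarithmic for sufficiently small ones. It disappears if the flagged group must be certified to have a constant gap. An administrator should therefore decide in advance whether an alarm, a flag or a flag with a large certified gap is required, since these can take different powers of $n$.

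Several cases remain open. We do not determine the exponent for $\Delta\ge\Delta_4$, where our upper bound is $O(n^{4/5})$ at fixed $\alpha$. We also do not determine it exactly at a threshold, or on the $k$th step when $\beta<1+1/k$. Our bounds are not shown to match when $1/\ln n\ll\Delta\ll1$.

Finally, these results describe what is statistically possible. The constants in our algorithms are large, and a flagged set of cells may have no short description. The lower bounds use a uniform reference population and do not rule out faster auditing of structured families, such as intersections of a few demographic attributes.

## Appendix A: Omitted Proofs

### A.1 Omitted proofs for the lower bounds

When $L$ is at least of order $n$, the classical argument of Wald (1945) is enough.

**Claim A.1.** *If $n\ge4\beta$ and $\Delta\le1/8$, then $T^\star\ge L/(40\Delta^2)$.*

*Proof.* Take $\mu^0$ uniform and let $G_0$ have $\lfloor n/(2\beta)\rfloor$ cells, so that $y=\beta\mu^0(G_0)\in[1/4,1/2]$. Choose $0<\Delta'<\min(\Delta,\beta-1)$. Let $\mu^+$ and $\mu^-$ give $G_0$ mass $y+\Delta$ and $y-\Delta'$ respectively, each uniform within $G_0$ and within its complement.

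Then $\Delta_{\max}(\mu^+)\ge\Delta$. Under $\mu^-$ every cell has negative gap, so a valid auditor stops with probability at most $\alpha$. If $\mathbb E_{\mu^+}[T]<\infty$, Wald's identity and data processing give $\mathbb E_{\mu^+}[T]\,\mathrm{KL}(\mu^+\|\mu^-)\ge L$. Bounding the KL divergence by the $\chi^2$ divergence gives
$$
\mathrm{KL}(\mu^+\|\mu^-)\le\frac{(2\Delta)^2}{(1/8)(7/8)}\le40\Delta^2. \qquad∎
$$

*Proof of Theorem 4.2.* Let $\ell=k-1\ge4$ and $(a,b,u)=(a_\ell,b_\ell,u_\ell)$. By (2), $o=1/u<3$. Using (1), define $w$ by
$$
\frac w{1-w}=o\,(a/b)^\ell=\frac{ua}b .
$$
Then $w=ua/(b+ua)$ and $\bar r=ab(1+u)/(b+ua)$. Hence
$$
\frac{w(b-1)}{\bar r}=\frac{u^2}{\ell b(1+u)}=\Delta_\ell. \tag{9}
$$

We first check that $\beta\bar r>1$. By (2), $1+u+u^2>5/3\ge(\ell+1)/(\ell-1)$. Therefore
$$
\frac1{\bar r}-1=\frac1{1+u}\left(\frac1{\ell-1}-\frac{u^2}{\ell+u}\right)<\frac1{1+u}\cdot\frac{(1+u+u^2)-u^2}{\ell+1}=\frac1k\le\beta-1 .
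$$

Take $n'=\lfloor n/(\beta\bar r)\rfloor$. A constant fraction of the cells is inactive, so
$$
r_0=\frac{n/\beta-n'\bar r+\zeta n'(b-a)}{n-n'}
$$
lies in $(0,1]$ for small fixed $\zeta$ and large $n$. By (9), the right side of (3) tends to $\Delta_\ell>\Delta$ as $n\to\infty$ and then $\zeta\to0$. Fix $\zeta$ small enough. The prior is then admissible for all large $n$ whenever $L\le c_1n$, for a constant $c_1\in(0,1)$.

The posterior odds are $O_x=o\,(b/a)^{N_x-\ell}e^{-\lambda(b-a)}$. A conspicuous cell therefore has $N_x\ge k$ and $\ln(1+O_x)\le C_1N_x$, for a constant $C_1$. Moreover,
$$
\mathbb E\big[N_x\mathbf 1\{N_x\ge k\}\big]\le\mathbb E\big[N_x(N_x-1)\cdots(N_x-k+1)\big]\le(2\lambda)^k .
$$
Thus $\mathbb E\Lambda$ and $\mathbb EJ$ are both $O(n\lambda^k)$.

Take $\lambda^k=c_2\max(L,\gamma n)/n$ with $c_2$ small. Condition (i) of Lemma 4.1 holds if $L\ge\gamma n$, and condition (ii) holds otherwise. We obtain $T^\star=\Omega(n^{1-1/k}(L+\gamma n)^{1/k})$. Since $L\le n$, this term also dominates $L$.

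If instead $L>c_1n$, the claimed rate is $O(L)$, and Claim A.1 applies. ∎

*Proof of Theorem 4.3.* Let $z=8\Delta$, and take $c$ small enough that $z\le\min(1/6,(\beta-1)/2)$. Use
$$
b=1+z,\quad a=1-3z,\quad w=\tfrac12,\quad \zeta=\tfrac1{16},\quad n'=\lfloor n/\beta\rfloor .
$$
Then $o=3$, and for large $n$,
$$
0<r_0\le\frac{1+5zn/(4\beta)}{n(1-1/\beta)}\le1 .
$$
For large $n$, the right side of (3) is at least
$$
\frac7{16}\cdot\frac{\beta n'}n\cdot\frac{z/2}{1+z/2}\ge\frac z8=\Delta .
$$
So the prior is admissible when $L\le c_1n$, where $c_1\in(0,1)$ depends only on $\beta$. If $L>c_1n$, Claim A.1 already gives the theorem.

Assume $L\le c_1n$. Let $s=\log_2(300n/L)\ge1$ and $\lambda=1/(500sz^2)$. Write $b/a=1+y$, so that $y\le8z$ and $b-a=ay$. For small $c$, the hypothesis on $\Delta$ gives $sy\le1$, and hence $(1+y)^s-1\le sy+s^2y^2$. The Poisson generating function now gives
$$
\ln\mathbb E[O_x^s]\le\lambda\big[b((1+y)^s-1)-s(b-a)\big]\le\lambda(asy^2+bs^2y^2)\le192\lambda s^2z^2\le s\ln\tfrac32 .
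$$
Since $\ln(1+O_x)\mathbf 1\{O_x>3\}\le3(O_x/3)^s$, we get $\mathbb E\Lambda\le3n2^{-s}=L/100$. Lemma 4.1 yields $T^\star=\Omega(n/(s\Delta^2))$. This is the claimed rate, because $s=O(\ln(2+n/L))$ and $L\le n$. ∎

### A.2 Omitted proofs for the collision test

*Proof of Lemma 5.1.* Write $a,b,h$ for $a_k,b_k,h_k$, and let $\kappa=h/\Delta_k$. Define
$$
P_0(\rho)=\rho^k(\rho-1)-\rho^{k-3}(\rho-a)^2(\rho-b)^2 .
$$
The terms of degree $k+1$ cancel. Thus $P_0$ has degree $k$, leading coefficient $2(a+b)-1>0$, and no constant term. Clearly $P_0(\rho)\le\rho^k(\rho-1)$ for $\rho\ge0$. We claim that
$$
P_0(\rho)\ge\kappa(\rho-1)_+-h\rho=\kappa\big[(\rho-1)_+-\Delta_k\rho\big]\qquad(\rho\ge0). \tag{10}
$$

We use one identity from polynomial division. If $\rho^D-\rho^{D-1}$ plus an affine function has a double zero at $z$, then its quotient by $(\rho-z)^2$ is
$$
\rho^{D-2}+\sum_{i=1}^{D-2}\big((i+1)z^i-iz^{i-1}\big)\rho^{D-2-i}. \tag{11}
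$$

*The range $\rho\ge1$.* The polynomial
$$
F(\rho)=\rho^{k+1}-\rho^k+h\rho-\kappa(\rho-1)=h(\rho-1)\left(\frac{\rho^k}h+\frac\rho{\rho-1}-\frac1{\Delta_k}\right)
$$
has a double zero at $b$, by Definition 3.1. Since $b>1$, all coefficients in (11) are positive. Hence
$$
F(\rho)\ge(\rho-b)^2\rho^{k-1}\ge\rho^{k-3}(\rho-a)^2(\rho-b)^2,
$$
which is (10).

*The range $0<\rho\le1$.* The polynomial $f(\rho)=\rho^k-\rho^{k-1}+h$ has a double zero at $a$. Its $i$th coefficient in (11) is $a^{i-1}(k-i-1)/k\ge0$. As $k\ge5$, the coefficients for $i=1,2,3$ are at least $0.6$, $0.32$ and $0.128$. Also $1<b<1.2$ by (2). Therefore
$$
\begin{aligned}
\frac{f(\rho)}{(\rho-a)^2}-\rho^{k-4}(\rho-b)^2
&\ge\rho^{k-4}\Big(2.6\rho+\frac{0.128}\rho+0.32-1.44\Big)\\
&\ge\rho^{k-4}\big(2\sqrt{0.3328}-1.12\big)>0 .
\end{aligned}
$$
Multiplying by $\rho(\rho-a)^2$ gives (10). The case $\rho=0$ is immediate.

*Adding slack.* Let $\sigma=\kappa(\delta-\Delta_k)/2$ and $P(\rho)=P_0(\rho)-\sigma\rho$. Both of the differences
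$$
\rho^k(\rho-1)-P(\rho)\qquad\text{and}\qquad P(\rho)-\kappa[(\rho-1)_+-\delta\rho]
$$
are at least $\sigma\rho$. Both are also at least a positive multiple of $\rho^k$ for large $\rho$. So both are at least $\eta(\rho+\rho^k)$ for some $\eta>0$. This proves (7), and it proves (6) for $\rho\le R$.

Finally, take $R=1+\sum_i|p_i|+2\eta$. For $\rho>R$ we have $P(\rho)+\eta(\rho+\rho^k)\le(R-1)\rho^k$, which is (6). ∎

*Proof of Theorem 5.2.* Since $\gamma\le\varepsilon/8$, the scan errs with probability at most $\alpha/2$.

Fix a usable class $j$. For $x\in\mathcal C_j$, define
$$
\rho_x=\frac{1-e^{-m\mu_x}}{\lambda_j}\le\frac{\mu_x}{v_j}.
$$
By (8), $g_x\ge v_j(\rho_x-1)$. Because the batch sizes are Poisson, appearances are independent across cells and batches. Cell $x$ appears in a given batch with probability $\lambda_j\rho_x$. Hence
$$
\xi_{x,i}=\lambda_j^{k-i}\mathbf 1\{x\in G_{j,i}\}
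$$
lies in $[0,1]$ and has mean $\lambda_j^k\rho_x^i$. Define
$$
V_x=\sum_ip_i\xi_{x,i},\qquad Y_x=V_x-(\min(\rho_x,R)-1)\,\xi_{x,k},
$$
so that $S_j=\sum_{x\in\mathcal C_j}V_x$ and $\mathbb EV_x=\lambda_j^kP(\rho_x)$.

Both $V_x$ and $Y_x$ are linear combinations of the $\xi_{x,i}$ whose coefficients have absolute sum at most $A$. By Cauchy–Schwarz and $\rho^i\le\rho+\rho^k$,
$$
|V_x|,|Y_x|\le A,\qquad \mathbb EV_x^2,\ \mathbb EY_x^2\le A^2\lambda_j^k(\rho_x+\rho_x^k). \tag{12}
$$
By (6), $\mathbb EY_x\le-\eta\lambda_j^k(\rho_x+\rho_x^k)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the choice of $\theta$ gives $\mathbb Ee^{\theta Y_x}\le1$. Independence and Markov's inequality then give
$$
\Pr\Big[\sum_{x\in\mathcal C_j}Y_x\ge\frac{L+j+2}\theta\Big]\le\alpha e^{-j-2}.
$$
These probabilities sum over $j$ to less than $\alpha/2$. Outside these events, any class whose statistic reaches its threshold satisfies
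$$
g(G_{j,k})\ge v_j\sum_{x\in G_{j,k}}(\rho_x-1)\ge v_j\Big(S_j-\sum_{x\in\mathcal C_j}Y_x\Big)>\gamma. \tag{13}
$$
The total error probability is therefore at most $\alpha$. ∎

*Proof of Theorem 5.3.* The bound on the number of reports is immediate. If some group with at most $m/\varepsilon$ cells has gap at least $\varepsilon$, the scan flags with probability at least $1/2$. So assume there is no such group.

Then $m<\varepsilon n$. Also, the cells with $\mu_x\ge\varepsilon/m$ contribute less than $\varepsilon$ to $\Delta_{\max}$, since there are at most $m/\varepsilon$ of them. Thus the set $H=\{x:g_x>0,\ \mu_x<\varepsilon/m\}$ has $g(H)\ge\Delta-\varepsilon$.

Let $x\in H\cap\mathcal C_j$. By (8), $\lambda_j\le(1+\varepsilon)\varepsilon+\varepsilon^2\le1$, so class $j$ is usable. We have $v_j\rho_x=(1-e^{-m\mu_x})/m\ge(1-\varepsilon)\mu_x$. Using (8) and $q_x<\mu_x$, it follows that
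$$
v_j(\rho_x-1)\ge g_x-2\varepsilon\mu_x-\varepsilon/n .
$$
Let $W_j=\sum_{x\in\mathcal C_j}[(\rho_x-1)_+-\delta\rho_x]$. Since $v_j\rho_x\le\mu_x$ for every cell,
$$
\sum_{j\text{ usable}}v_jW_j\ge(\Delta-\varepsilon)-3\varepsilon-\delta=\varepsilon. \tag{14}
$$

We claim that some usable $j$ satisfies
$$
\kappa\lambda_j^kW_j\ge\frac\gamma{v_j}+\frac{L+j+4}\theta. \tag{15}
$$
If none did, then (14) and the geometric growth of $v_j$ would give
$$
\varepsilon\le\frac1{\kappa m^k}\sum_{j\ge0}\Big(\gamma v_j^{-k}+\frac{L+j+4}\theta\,v_j^{1-k}\Big)\le C'\,\frac{\gamma n^k+Ln^{k-1}}{m^k}\le\frac{C'}{C^k},
$$
where $C'$ depends only on $k,\varepsilon,\kappa,\theta$. This is false for large $C$.

Fix a class satisfying (15). By (7) and (12),
$$
\mathbb Ee^{-\theta V_x}\le\exp\big(-\theta\,\mathbb EV_x+\theta^2\,\mathbb EV_x^2\big)\le\exp\Big(-\theta\kappa\lambda_j^k\big[(\rho_x-1)_+-\delta\rho_x\big]\Big).
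$$
Multiplying over $x\in\mathcal C_j$ and applying Markov's inequality gives
$$
\Pr[S_j<\kappa\lambda_j^kW_j-2/\theta]\le e^{-2}.
$$
So $S_j$ reaches its threshold with probability at least $1-e^{-2}$. By (13), $G_{j,k}$ is then nonempty, except on an event of probability at most $\alpha/2$. A group is flagged with probability at least $1-e^{-2}-0.05>1/2$. ∎

*Proof of Theorem 3.4.* Let $\kappa=2(k-1)^2$ and fix $\delta\in(1/\kappa,\Delta)$. Let $\mathsf T_{k-1}$ be the Chebyshev polynomial of the first kind, and define
$$
P_0(\rho)=\rho\big(\mathsf T_{k-1}(\sqrt\rho)^2-1\big).
$$
This is a polynomial of degree $k$ with positive leading coefficient. On $[0,1]$ it satisfies $-\rho\le P_0(\rho)\le0$. For $\rho=\cosh^2y\ge1$,
$$
\mathsf T_{k-1}(\sqrt\rho)^2=\cosh^2((k-1)y)\ge\kappa y^2\ge\kappa\tanh^2y=\kappa(1-1/\rho),
$$
where we used $\cosh t\ge1+t^2/2\ge\sqrt2\,t$. Hence $P_0(\rho)\ge\kappa(\rho-1)_+-\rho$ for all $\rho\ge0$.

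Let $P(\rho)=P_0(\rho)-\frac12(\kappa\delta-1)\rho$. As in Lemma 5.1, there is $\eta>0$ such that (7) holds and $P(\rho)\le-\eta(\rho+\rho^k)$ on $[0,1]$.

Run Algorithm 1 with this $P$, with $R=1$ and with $\gamma=0$. Raise the alarm if the scan flags or any $S_j$ reaches its threshold. If $\Delta_{\max}=0$, then every $\rho_x\le1$, so (12) gives $\mathbb Ee^{\theta V_x}\le1$. The union bound in the proof of Theorem 5.2, with $V_x$ in place of $Y_x$, bounds the false alarm probability by $\alpha$.

The proof of Theorem 5.3 shows that the scan flags or a threshold is reached with probability at least $1/2$. That part uses only (7), (12) and $k\ge2$, so it applies here. Repeating rounds completes the proof. ∎

### A.3 Omitted proof for the randomized selection test

*Proof of Theorem 5.4.* Each of the two confirmations errs with probability at most $\alpha/2$, which gives validity.

For power, suppose $\Delta_{\max}\ge\Delta$. If some cell has $g_x\ge2d=\pi\Delta/100$, the scan flags with probability at least $1/2$. Assume otherwise. Write $g(G)=U_+-U_-$, where $U_+$ and $U_-$ sum $|g_x|$ over the selected cells of positive and negative gap respectively.

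*Cells with negative gap.* We have $\mathbb EE_x=e^{t_xmg_x}$. Using $ye^{-ty}\le1/t$ and Cauchy–Schwarz,
$$
\mathbb EU_-\le\pi\sum_x\frac1{t_xm}=\pi\sum_x\sqrt{\frac{q_x}{\tau m}}\le\pi\sqrt{\frac{\beta n}{\tau m}}=\frac{\pi\Delta}{32}.
$$
So $U_-\le\pi\Delta/4$ with probability at least $7/8$.

*Cells with positive gap.* The inclusion probability is nondecreasing in $\mu_x$. At $\mu_x=q_x$ we have $\mathbb EE_x=1$ and $\mathbb EE_x^2=e^{t_x^2mq_x}=1/\pi$. Since $\min(1,y)\ge y-y^2/4$, every cell with positive gap is included with probability at least $3\pi/4$. Thus $\mathbb EU_+\ge3\pi\Delta/4$.

By independence, $\operatorname{Var}U_+\le(\pi\Delta/100)\,\mathbb EU_+$. Chebyshev's inequality gives $U_+\ge\frac23\mathbb EU_+\ge\pi\Delta/2$ with probability at least $0.88$.

Therefore $g(G)\ge\pi\Delta/4\ge d$ with probability at least $3/4$, and the round flags with probability at least $0.75\cdot0.95>1/2$.

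*Cost.* The expected number of reports is $O(m+L/(\pi\Delta)^2)$. Finally,
$$
L/\pi^2=L(2+n/L)^{2/3}=(n+2L)e^{-\tau}\le(n+2L)/\tau,
$$
which gives the stated bound. ∎
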